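# Non-reversible Gaussian processes: optimal kernels, the arrow of time in short windows, and trajectories that do not cross

Claude

*Autonomous unpublished manuscript*

## Abstract

Rutten et al. (2020) used the Hilbert transform to build planar Gaussian process priors with any non-reversibility index $\zeta\in[0,1]$. They argued that reversed trajectories are impossible at $\zeta=1$, and asked whether kernels other than the cosine can also avoid crossings. We strengthen their result in three ways. First, we find the exact range of $\zeta$ for any number of outputs with arbitrary square-integrable marginal covariances. Second, unless the base covariance is a trigonometric polynomial, *every* non-reversible Hilbert kernel makes the forward and reversed laws mutually singular on *every* time window. If the spectrum is unbounded or atomless, one estimator, which does not know the base covariance, recovers the non-reversibility parameter exactly from a single noiseless segment. Third, we answer the question on crossings for stationary processes with continuous paths. In the plane, every non-reversible process with more than one nonzero frequency crosses itself with positive probability. With three or more outputs, any common square-integrable marginal and any $\zeta\in(0,1]$ can be realized without self-intersections, using at most four Kronecker terms. Only for three outputs and $\zeta=1$ do we also need the marginal to be Lipschitz, a condition that is sharp in the Matérn family.

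## 1 Introduction

Trajectories of an autonomous dynamical system have a direction, and they do not cross. Both properties matter in the analysis of neural population activity (Russo et al., 2018). It is therefore natural to ask how far a Gaussian process (GP) prior can express them.

One line of work builds kernels with a direction of time. Parra and Tobar (2017) used delays and phase lags. Rutten et al. (2020) paired a scalar covariance with its Hilbert transform and obtained planar kernels of Kronecker form, governed by a parameter $\alpha\in[-1,1]$. For $|\alpha|=1$, they showed that reversal sends the Fourier modes of a sample into the null space of the covariance. That argument concerns the whole time axis, although they assert the conclusion for segments too. They left open whether any kernel more general than the cosine is both non-reversible and free of crossings.

A second line of work asks when Gaussian laws can be told apart on a bounded window (Slepian, 1958; Feldman, 1960; Ibragimov and Rozanov, 1978). Its explicit criteria typically require spectral densities with regular decay.

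We connect these two lines. We determine how non-reversible a GP with given marginals can be (Theorem 1). We then prove that a single short segment reveals the direction of time whenever the normalized spectral matrix has a non-real limit at the top of an unbounded or atomless spectrum (Theorem 2). No condition on spectral decay is needed, and the result covers every $\alpha\ne0$. Finally, we show that the question on crossings has a negative answer in the plane (Theorem 4) and a positive answer in higher dimensions (Theorem 5).

## 2 Background: Hilbert kernels

**Notation** We write $j^2=-1$, $\bar B$ for the entrywise conjugate of a matrix and $B^*$ for its conjugate transpose. All processes are real, centred, stationary, Gaussian and nonzero, with continuous covariance $K(\tau)=\mathbb E[x(t)x(t+\tau)^\top]\in\mathbb R^{M\times M}$. The *marginals* are the diagonal entries of $K$. A *window* is an interval $[-T,T]$ with $T>0$, and the *reversal* of $x$ is $t\mapsto x(-t)$.

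By the spectral representation (Cramér, 1940),

$$x(t)=\int e^{j\omega t}Z(d\omega),\qquad K(\tau)=\int e^{-j\omega\tau}\,W(\omega)\,\mu(d\omega).\tag{1}$$

Here $\mu$ is a finite symmetric measure, and $W(\omega)=\overline{W(-\omega)}$ is Hermitian positive semidefinite (PSD) with trace one. On $(0,\infty)$, $Z$ is a circular complex Gaussian random measure with independent increments and covariance $W\,d\mu$. Reversal replaces $W$ by $\bar W$. If $\mu$ has no atoms, then $x$ is ergodic (Maruyama, 1949).

If the marginals are in $L^2$, then $W\,d\mu=\hat K\,d\omega$ with $\hat K\in L^2$. By Plancherel's theorem, the index of Rutten et al. satisfies

$$\zeta^2=\frac{\int\|K(\tau)-K(-\tau)\|_F^2\,d\tau}{\int\|K(\tau)+K(-\tau)\|_F^2\,d\tau}=\frac{\int\|\operatorname{Im}\hat K\|_F^2\,d\omega}{\int\|\operatorname{Re}\hat K\|_F^2\,d\omega}.\tag{2}$$

For a scalar covariance $f(\tau)=\int\cos(\omega\tau)\,\mu_f(d\omega)$, put $\mathcal H[f](\tau)=\int\sin(|\omega|\tau)\,\mu_f(d\omega)$. A nonzero Hermitian PSD matrix $B$ defines the *Hilbert kernel*

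$$K_{B,f}=(\operatorname{Re}B)\,f+(\operatorname{Im}B)\,\mathcal H[f],\tag{3}$$

for which $W=B/\operatorname{tr}B$ on $(0,\infty)$. Its validity for all $M$ is known (Yarger et al., 2023; Yarger, 2026). The planar kernel of Rutten et al. is the case

$$B_{11}=\sigma_1^2,\qquad B_{22}=\sigma_2^2,\qquad B_{12}=\sigma_1\sigma_2\big(\rho+j\alpha\sqrt{1-\rho^2}\big),\tag{4}$$

where we take $\sigma_1,\sigma_2>0$, $|\rho|<1$ and $|\alpha|\le1$.

## 3 Non-reversibility and crossings

### 3.1 The exact range of non-reversibility

We first allow each output its own marginal.

**Theorem 1.** *Let $M\ge2$, and let $f_1,\dots,f_M\in L^2$ be nonzero scalar covariances with spectral densities $\hat f_k$. Put*

$$h=\sum_k\hat f_k,\qquad d=\Big(2\max_k\hat f_k-h\Big)_+,\qquad \zeta_*^2=\frac{\int h^2-\int d^2}{\int h^2+\int d^2}.$$

*The indices of the kernels with these marginals form exactly the interval $[0,\zeta_*]$. If $f_k=\sigma_k^2f$ for all $k$, each of these values is attained by a Hilbert kernel.*

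The proof is in Appendix A. In particular, $\zeta=1$ is attainable if and only if, at almost every frequency, no output carries more than half of the power.

### 3.2 The arrow of time in a short window

A large index does not by itself make short segments non-reversible. Take $f(\tau)=(1-|\tau|)_+$, $L>1$, and

$$\hat K(\omega)=\hat f(\omega)\Big[I+j\operatorname{sgn}(\sin L\omega)\begin{pmatrix}0&1\\-1&0\end{pmatrix}\Big].$$

Then $\zeta=1$. Expanding the square wave shows that the odd part of $K$ is a series in the translates $f(\tau\pm kL)$, $k\ge1$. The process is therefore exactly reversible on windows of length at most $L-1$.

Hilbert kernels behave differently because their phase settles at high frequencies. Write $\Omega=\sup\operatorname{supp}\mu$.

**Theorem 2.** *For every $M$ and $T>0$ there is a Borel map $\widehat B:L^2([-T,T];\mathbb R^M)\to\mathbb C^{M\times M}$, depending only on $M$ and $T$, with the following property. Let $x$ be any process such that*

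1. *$\Omega=\infty$, or $\mu$ has no atoms; and*
2. *$W(\omega)$ converges to some matrix $B$ as $\omega\uparrow\Omega$.*

*Then $\widehat B(x|_{[-T,T]})=B$ almost surely. In particular, if $B$ is not real, the laws of $x$ and its reversal on $[-T,T]$ are mutually singular.*

The proof is in Appendix B. It uses filters that are supported in the window and amplify positive frequencies only. The data themselves then select a sequence of filters whose outputs are nearly independent.

For the planar kernel (4), under condition 1, we obtain

$$\alpha=\frac{\operatorname{Im}\widehat B_{12}}{\sqrt{\det\operatorname{Re}\widehat B}}\qquad\text{almost surely}.\tag{5}$$

Thus a single event, $\{\operatorname{Im}\widehat B_{12}>0\}$, separates forward from reversed segments for all such $f$ and all $\alpha>0$ at once. For singularity alone, condition 1 can be dropped.

**Corollary 3.** *Let $x$ have kernel $K_{B,f}$ with $f$ non-constant, and fix any window.*

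*(a) If $f$ is not a trigonometric polynomial, the forward and reversed laws are mutually singular if and only if $\operatorname{Im}B\neq0$.*

*(b) If $f$ is a trigonometric polynomial, they are mutually singular if $B$ and $\bar B$ have different ranges, and equivalent otherwise.*

For (4), these conditions read $\alpha\ne0$ and $|\alpha|=1$, respectively.

### 3.3 Planar processes must cross

Retracing a closed orbit should not count as a crossing. We say that a continuous planar path on a compact interval has a *robust crossing* if it is not a uniform limit of injective continuous paths. A transversal self-intersection is robust. A repeatedly traversed ellipse has no robust crossing, since it is a limit of spirals.

**Theorem 4.** *Let $x$ be a non-reversible planar process with continuous paths. Exactly one of the following holds.*

*(i) $x(t)=c+a\cos\omega_0t+b\sin\omega_0t$, for a fixed $\omega_0>0$ and random vectors $a,b,c$.*

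*(ii) In every window, $x$ has a robust crossing with positive probability.*

*If $\mu$ has no atoms, then almost surely robust crossings occur at arbitrarily late times.*

Case (i) is the cosine kernel plus a constant. So in the plane, the more general kernel sought by Rutten et al. does not exist. The proof is in Appendix C.

### 3.4 Higher-dimensional priors without crossings

One more output removes the obstruction.

**Theorem 5.** *Let $f\in L^2$ be a nonzero scalar covariance whose process has continuous paths. Let $M\ge3$ and $\zeta\in(0,1]$. If $(M,\zeta)=(3,1)$, assume also that $f(0)-f(\tau)=O(|\tau|)$. Then there is a sum of two Hilbert kernels such that:*

1. *every marginal is $f$, and the index is $\zeta$;*
2. *the forward and reversed laws are mutually singular on every window;*
3. *almost surely, $x(s)\ne x(t)$ for all real $s\ne t$.*

*The extra assumption is sharp in the Matérn family. It holds for smoothness $\nu\ge1/2$. For $\nu<1/2$, every three-output process with all marginals $f$ and $\zeta=1$ almost surely intersects itself.*

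The kernels are explicit. Choose $0<\omega_0<\sup\operatorname{supp}\mu_f$ so that both bands $|\omega|\le\omega_0$ and $|\omega|>\omega_0$ carry power. Split $f=f_{\rm lo}+f_{\rm hi}$ accordingly, and set

$$K=K_{B_0,f_{\rm lo}}+K_{B_1,f_{\rm hi}}.\tag{6}$$

Let $v_k=e^{2\pi jk/M}$ for $k=1,\dots,M$, and let $v'$ be $v$ with its first two entries negated. We take

$$(B_0,B_1)=\begin{cases}\big((1-\beta)I+\beta vv^*,\ \mathbf 1\mathbf 1^\top\big)&\text{if }\zeta<1,\\ \big(v'v'^*,\ vv^*\big)&\text{if }\zeta=1.\end{cases}\tag{7}$$

In the first case, $\omega_0$ and $\beta\in(0,1)$ are tuned to give the index $\zeta$. The Gram matrix is a sum of at most four Kronecker products, whose time factors are Toeplitz on a regular grid. The idea is to confine the rough part of the process to a line or a plane, leaving smooth directions that keep the path apart from itself. Appendices D and E contain the proof.

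## 4 Examples

**Two outputs with different timescales.** For $M=2$, Theorem 1 gives

$$\zeta_*^2=\frac{2\langle f_1,f_2\rangle_{L^2}}{\|f_1\|_{L^2}^2+\|f_2\|_{L^2}^2}.$$

When $f_k=\sigma_k^2f$, this is the value attained by (4) with $\rho=0$ and $|\alpha|=1$. That kernel is therefore optimal among all kernels with its marginals.

**Three equal marginals.** One plane and an independent third output give at most $\zeta^2=2/3$. The Hilbert kernel with $B=vv^*$ reaches $\zeta=1$, but its paths lie in a plane and cross. The kernel (6) reaches $\zeta=1$ without crossings when $f$ is Lipschitz.

**Standard base covariances.** The squared-exponential, sinc, Cauchy, exponential and spectral mixture covariances tabulated by Rutten et al. are all Lipschitz and in $L^2$. For each of them, Eq. (5) holds on every window, every planar prior with $\alpha\ne0$ eventually crosses itself, and Theorem 5 applies to all $M\ge3$ and $\zeta\in(0,1]$.

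## 5 Discussion

Hilbert cross-covariances have been developed in spatial statistics by Yarger et al. (2023) and Yarger (2026), following work on operator fractional Brownian motion (Didier and Pipiras, 2011). These papers give valid models, including models with unequal marginals, and closed forms. Theorem 1 optimizes over all cross-covariances.

For band-limited spectra, and for regular ones such as the Matérn, singularity on a window is accessible by classical methods (Slepian, 1958; Alekseev, 1963; Ibragimov and Rozanov, 1978). Pillai (2026) recently used localized Fourier coefficients to settle a critical Matérn case. The multivariate equivalence criteria of Bachoc et al. (2022) assume a spectral density comparable to $\gamma^2I$, where $\gamma$ is the Fourier transform of a compactly supported function. Theorem 2 allows singular, lacunary and arbitrarily oscillating spectral measures, and uses the same estimator for all of them. Two of its ingredients are classical: the product of sinc functions (Ingham, 1934), and the use of $\cosh\sqrt\omega$ to separate two half-lines.

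Appendix D adapts the covering method of Talagrand (1998), developed by Dalang et al. (2017, 2021), to dependent components of different regularity. Appendix E uses the standard second-moment method (Kahane, 1985).

Our results have limits. Theorem 2 assumes a continuous noiseless record and gives no rate. The band-split covariances in (6) generally require numerical integration. Injective paths do not make $x(t)$ a function of $x(0)$. Finally, for three outputs and $\zeta=1$, we have not characterized all admissible marginals outside the Matérn family.

# Appendix

## A Range of the non-reversibility index

We prove Theorem 1.

**Upper bound.** Fix a frequency and write $S=\hat K(\omega)$ as a Gram matrix, $S_{kl}=\langle u_k,u_l\rangle$ with $|u_k|^2=\hat f_k$. Since $S$ is PSD,

$$\|\operatorname{Re}S\|_F^2+\|\operatorname{Im}S\|_F^2=\operatorname{tr}S^2\le h^2.\tag{8}$$

The sum $\sum_{k,l}S_{kl}^2$ is real, and $\|u_k\otimes u_k\|=\hat f_k$. The reverse triangle inequality therefore gives

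$$\|\operatorname{Re}S\|_F^2-\|\operatorname{Im}S\|_F^2=\sum_{k,l}S_{kl}^2=\Big\|\sum_ku_k\otimes u_k\Big\|^2\ge d^2.\tag{9}$$

Let $I_+$ and $I_-$ be the integrals of the left sides of (8) and (9). By (2), $\zeta^2=(I_+-I_-)/(I_++I_-)$. Since $I_-/I_+\ge\int d^2/\int h^2$, we get $\zeta\le\zeta_*$.

**Attainment.** For $\omega>0$ we choose unit complex numbers $z_k$ with $|\sum_k\hat f_kz_k|=d$.

If $d>0$, take $z_k=-1$ for the largest term and $z_k=1$ for the others.

If $d=0<h$, let $k$ be the first index at which the partial sum of the $\hat f_l$ reaches $h/2$. The three groups $\{l<k\}$, $\{k\}$ and $\{l>k\}$ each have total at most $h/2$. These totals are thus the sides of a possibly degenerate triangle. Give each group the direction of its side.

These choices can be made measurably in $\omega$. Choose $w_k$ with $w_k^2=\hat f_kz_k$, set $S=ww^*$, and extend to $\omega<0$ by conjugation. Then $\operatorname{tr}S^2=h^2$ and $\sum S_{kl}^2=|w^\top w|^2=d^2$, so the index is $\zeta_*$.

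For $\lambda\in[0,1]$, the density $\operatorname{Re}S+j\lambda\operatorname{Im}S$ is a convex combination of $S$ and $\bar S$. It has the same marginals and index $\lambda\zeta_*$. If $f_k=\sigma_k^2f$, the $z_k$ can be taken constant, which gives a Hilbert kernel. ∎

## B Recovering the spectral matrix from one segment

We prove Theorem 2, and then Corollary 3.

**Step 1: one-sided filters.** Let $c_k=ck^{-3/2}$, with $c$ chosen so that $2\sum_k c_k=T$. Define

$$\varphi_0(\omega)=\prod_{k\ge1}\Big(\frac{\sin c_k\omega}{c_k\omega}\Big)^2,\qquad\varphi(\omega)=\frac12\int_{-1}^1\varphi_0(\omega+u)\,du.$$

Both functions are entire, of exponential type at most $T$. For real $\omega$, at least $\lfloor(c|\omega|/e)^{2/3}\rfloor$ factors are at most $e^{-2}$. The zeros of $\varphi_0$ are isolated. Hence, on $\mathbb R$,

$$0<\varphi(\omega)\le\min\{1,Ce^{-c'|\omega|^{2/3}}\}.$$

For $a>0$, the function $F_a(\omega)=2\varphi(\omega)\cosh(a\sqrt\omega)$ is entire, has type at most $T$, and lies in $L^2(\mathbb R)$. By the Paley–Wiener theorem, $F_a(\omega)=\int_{-T}^Tg_a(t)e^{j\omega t}dt$ for some $g_a\in L^2$. Thus

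$$Y_a=\int_{-T}^Tg_a(t)x(t)\,dt=\int F_a\,dZ$$

is a function of the segment that does not depend on the kernel.

For $\omega\le0$, the hyperbolic cosine is an ordinary cosine. Therefore

$$Y_a=\int_{(0,\infty)}\varphi(\omega)e^{a\sqrt\omega}\,Z(d\omega)+R_a,\qquad\mathbb E|R_a|^2\le4\mu(\mathbb R).$$

Write the first term as $e^{m(a)}U_a$, where

$$e^{2m(a)}=\int_{(0,\infty)}\varphi^2e^{2a\sqrt\omega}\,d\mu.$$

The function $m$ is smooth and convex. Since $\varphi>0$, we have $m(a)/a\to\sqrt\Omega>0$. The vectors $U_a$ are jointly circular Gaussian with $\mathbb E|U_a|^2=1$. Since $\|W\|_{\rm op}\le1$,

$$\|\mathbb E\,U_aU_b^*\|_{\rm op}\le\exp\big[2m\big(\tfrac{a+b}2\big)-m(a)-m(b)\big].\tag{10}$$

**Step 2: estimating the slopes of $m$.** Let $a_n=n^3$. The covariance of $U_a$ has an eigenvalue at least $1/M$, so $\mathbb P(|U_a|\le\varepsilon)\le M\varepsilon^2$. By Chebyshev's inequality and Borel–Cantelli, almost surely, for all large $n$,

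$$1/n\le|U_{a_n}|\le n,\qquad|R_{a_n}|\le n.$$

Since $m(a_n)$ grows at least like $n^3$, it follows that

$$e^{-m(a_n)}Y_{a_n}-U_{a_n}\to0,\qquad\big|\log|Y_{a_n}|-m(a_n)\big|\le2\log n\ \text{ eventually}.\tag{11}$$

Define the true and observed slopes

$$\kappa_n=\frac{m(a_{n+1})-m(a_n)}{a_{n+1}-a_n},\qquad\hat\kappa_n=\frac{\log|Y_{a_{n+1}}|-\log|Y_{a_n}|}{a_{n+1}-a_n}.$$

Then $\kappa_n\uparrow\sqrt\Omega$, and almost surely $|\hat\kappa_n-\kappa_n|\le n^{-3/2}$ eventually. In particular, the segment reveals whether $\Omega$ is finite. Steps 3–5 treat $\Omega=\infty$.

**Step 3: selecting filters.** For $\theta\in[0,1]$, let

$$J_\theta=\{n\ge2:\lfloor\kappa_n+\theta\rfloor>\lfloor\kappa_{n-1}+\theta\rfloor\}.$$

This is an infinite deterministic set. Define $\hat J_\theta$ in the same way from $\hat\kappa$.

Since $\sum n^{-3/2}<\infty$, for Lebesgue-almost every $\theta$ we have $\operatorname{dist}(\kappa_n+\theta,\mathbb Z)>n^{-3/2}$ eventually. Fix such a $\theta$. Almost surely, $\hat J_\theta$ and $J_\theta$ then differ by a finite set.

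List $J_\theta$ as $n_1<n_2<\cdots$. Let $l\ge k+2$, $a=a_{n_k}$ and $b=a_{n_l}$. By convexity,

$$\begin{aligned}m(a)+m(b)-2m\big(\tfrac{a+b}2\big)&=\int_0^{(b-a)/2}[m'(b-u)-m'(a+u)]\,du\\&\ge[m(b)-m(b-1)]-[m(a+1)-m(a)]\\&\ge\kappa_{n_l-1}-\kappa_{n_k}\ \ge\ l-k-2.\end{aligned}$$

The last inequality holds because $\lfloor\kappa_n+\theta\rfloor$ increases at each of $n_{k+1},\dots,n_{l-1}$. By (10), the vectors $V_k=U_{a_{n_k}}$ satisfy $\|\mathbb E V_kV_l^*\|_{\rm op}\le e^{2-|k-l|}$.

**Step 4: a law of large numbers.** The covariance of $U_a$ is the average of $W$ under the probability measure $e^{-2m(a)}\varphi^2e^{2a\sqrt\omega}d\mu$ on $(0,\infty)$. This measure gives $(0,R]$ mass at most $\mu(\mathbb R)e^{2a\sqrt R-2m(a)}$, which tends to zero. Hence $V_k$ converges in law to a circular Gaussian vector $\xi$ with covariance $B$.

For jointly Gaussian centred real vectors $X,X'$ and a smooth compactly supported function $\psi$,

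$$|\operatorname{Cov}(\psi(X),\psi(X'))|\le\|\nabla\psi\|_\infty^2\,\|\mathbb E XX'^\top\|_{\rm op}.$$

This standard inequality follows by multiplying the cross-covariance by $r\in[0,1]$ and differentiating in $r$. Viewing $V_k$ in $\mathbb R^{2M}$, we deduce that $N^{-1}\sum_{k\le N}\psi(V_k)$ has variance $O(1/N)$. It converges almost surely to $\mathbb E\psi(\xi)$ along square $N$ by Borel–Cantelli, and then along all $N$ by boundedness.

A countable family of test functions now shows that the empirical law of the $V_k$ converges weakly to the law of $\xi$, almost surely. Since $\operatorname{tr}B=1$, we have $\xi\ne0$ almost surely. By (11) and the continuous mapping theorem, the empirical law of

$$\{Y_{a_n}/|Y_{a_n}|:\ n\in\hat J_\theta,\ n\le N\}$$

converges almost surely to the law $\pi_B$ of $\xi/|\xi|$.

**Step 5: reading off $B$.** Average these empirical laws over $\theta\in[0,1]$, using the zero measure when the index set is empty. The average is a Borel function of the segment. By Fubini's theorem and dominated convergence, it tends almost surely to $\pi_B$.

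For $u\in\mathbb C^M$, the variable $|u^*\xi|^2$ is exponential with mean $u^*Bu$, and $\mathbb E\log|\xi|$ is finite. Hence

$$\exp\int\log|u^*y|^2\,\pi_B(dy)=C_B\;u^*Bu,$$

where $C_B\in(0,\infty)$ does not depend on $u$, and $e^{-\infty}=0$. Polarization and $\operatorname{tr}B=1$ determine $B$.

**Step 6: bounded spectrum.** If $\Omega<\infty$, then $\mathbb E|x^{(k)}(0)|^2\le\Omega^{2k}\mu(\mathbb R)$. So $x$ is almost surely entire, and its Taylor series recovers the whole path from the segment in a Borel way. By condition 1, $x$ is ergodic, so time averages recover $K$ and hence the measure $W\,d\mu$. Finally,

$$B=\lim_{\omega\uparrow\Omega}\frac{\int_{(\omega,\Omega]}W\,d\mu}{\mu((\omega,\Omega])}.$$

Define $\widehat B$ by Step 5 if $\hat\kappa_n\to\infty$, and by Step 6 otherwise. Set it to zero wherever the procedure is undefined. The reversal of $x$ satisfies the hypotheses with $\bar B$ in place of $B$, which gives the singularity statement. ∎

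**Proof of Corollary 3.** If $B$ is real, the two laws coincide. If $B$ is not real and $\Omega=\infty$, apply Theorem 2.

Suppose $\Omega<\infty$, so that the segment determines the path. Let $E\subset(0,\infty)$ be Borel. Approximating $1_E$ sufficiently fast in $L^2(\mu)$ by trigonometric polynomials expresses $Z(E)$ as an almost sure limit of functions of the path. The same approximations work under both laws, because they share $\mu$.

In case (a), $\mu$ has infinite support. Choose infinitely many disjoint sets $E_k\subset(0,\infty)$ of positive mass. The vectors $Z(E_k)/\sqrt{\mu(E_k)}$ are i.i.d., with covariance $B/\operatorname{tr}B$ under one law and $\bar B/\operatorname{tr}B$ under the other. The strong law separates the two.

In case (b), the segment is an injective linear image of the finitely many independent vectors $Z(\{\omega\})$, $\omega\ge0$. The vector at $\omega=0$, if present, has the same law in both directions. The others are supported on the range of $B$ or of $\bar B$. Centred finite-dimensional Gaussian laws are equivalent if their supports agree and singular otherwise. ∎

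## C Crossings of planar processes

We prove Theorem 4. In case (i), each path runs along an ellipse, a segment or a point. It is a limit of injective paths, obtained by spiralling or by adding a small drift. So (i) excludes (ii).

Assume that (i) fails, and fix $T$. Let $\mathcal V\subset C([-T,T];\mathbb R^2)$ be the support of the law of $x$. Paths with a robust crossing form an open set, so it suffices to find one in $\mathcal V$.

**Harmonics in the support.** The support of a centred Gaussian measure on a separable Banach space is the closure of its Cameron–Martin space (Bogachev, 1998, Theorem 3.6.1). Thus $\mathcal V$ is a closed linear space. For $u\in\mathbb C^2$ and $E\subset(0,\infty)$ of positive mass, it contains

$$t\mapsto\frac{\mathbb E[x(t)\operatorname{Re}(Z(E)^*u)]}{\mu(E)}=\frac1{\mu(E)}\operatorname{Re}\int_Ee^{j\omega t}W(\omega)u\,d\mu.$$

For $\mu$-almost every $\omega>0$, the point $(\omega,W(\omega))$ lies in the support of the image of $\mu$ under $\omega'\mapsto(\omega',W(\omega'))$. Let $E$ run through preimages of shrinking neighbourhoods of that point. This shows that $\mathcal V$ contains $\operatorname{Re}(e^{j\omega t}W(\omega)u)$ for every $u$.

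By non-reversibility, one such frequency $\omega_1$ has $W(\omega_1)$ non-real. Its range then contains a vector with linearly independent real and imaginary parts. After a linear change of coordinates, and identifying $\mathbb R^2$ with $\mathbb C$, the space $\mathcal V$ contains $ce^{j\omega_1t}$ for all $c\in\mathbb C$.

Since (i) fails, there is another such frequency $\omega_2\ne\omega_1$. So $\mathcal V$ contains all time translates of some nonzero $y(t)=c_+e^{j\omega_2t}+c_-e^{-j\omega_2t}$.

**A cusp.** The quantity $\ell=\operatorname{Im}(\overline{y'}y)$ is constant in time. We claim that, after a time translation,

$$y'(0)\ne0,\qquad\omega_1|y'(0)|^2+\omega_2^2\ell\ne0.\tag{12}$$

If $c_+c_-\ne0$, this holds because $|y'|$ is continuous and non-constant. Otherwise the second expression equals $\omega_2^2|y|^2(\omega_1\mp\omega_2)\ne0$, and $y'$ never vanishes.

Put $z(t)=y(t)+j\omega_1^{-1}y'(0)e^{j\omega_1t}$, which lies in $\mathcal V$. Then

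$$z'(0)=0,\qquad z''(0)=-\omega_2^2y(0)-j\omega_1y'(0),\qquad z'''(0)=(\omega_1^2-\omega_2^2)y'(0).$$

By (12), $e_1=z''(0)/2$ and $e_2=z'''(0)/6$ are linearly independent over $\mathbb R$.

**A loop.** The path $z_\varepsilon(t)=z(t)-\varepsilon^2e_2e^{j\omega_1t}/(j\omega_1)$ also lies in $\mathcal V$. Uniformly for $|u|\le2$,

$$z_\varepsilon(\varepsilon u)-z_\varepsilon(0)=\varepsilon^2u^2e_1+\varepsilon^3(u^3-u)e_2+O(\varepsilon^4).$$

Rescale the two coordinates by $\varepsilon^{-2}$ and $\varepsilon^{-3}$. The resulting curves converge uniformly to $\gamma(u)=(u^2,u^3-u)$.

The map $(u,u')\mapsto\gamma(u)-\gamma(u')$ has a nondegenerate zero at $(1,-1)$. Its Brouwer degree on a small disc around that point is nonzero, so every uniformly close continuous curve intersects itself. For small $\varepsilon$, the path $z_\varepsilon$ therefore has a robust crossing in $[-T,T]$. This proves (ii).

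If $\mu$ has no atoms, then (i) fails, and ergodicity gives the last assertion. ∎

## D Construction of kernels without self-intersections

**Lemma 6.** *Let $y$ be a three-output process with continuous paths, such that $y(t)-y(s)$ has nonsingular covariance whenever $s\ne t$. Suppose that $y_1$ has $C^1$ paths, and that either*

*(a) $y_2$ has $C^1$ paths, or*

*(b) $\mathbb E|y(t)-y(s)|^2\le C|t-s|$ for all $s,t$.*

*Then $y$ is almost surely injective.*

*Proof.* For $p=(s,t)$, let $D(p)=y(t)-y(s)$. By countable covering, it suffices to show that each $p_0=(s_0,t_0)$ with $s_0<t_0$ is the centre of a closed square $Q$ on which $D$ almost surely has no zero.

*Reduction to a volume bound.* Let $N=\int\psi(u)D(s_0+u,t_0+u)\,du$, where $\psi$ is a smooth probability density supported near $0$. If the support is small enough, $N$ has nonsingular covariance, and the smooth matrix function

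$$G(p)=\mathbb E[D(p)N^\top]\,\mathbb E[NN^\top]^{-1}$$

is close to $I$ at $p_0$. Choose $Q$ on which $G$ is invertible, and put $\Phi=G^{-1}D$.

By Gaussian regression, the field $\Phi-N$ is independent of $N$. The field $D$ has a zero in $Q$ exactly when $-N\in(\Phi-N)(Q)$. Since $N$ has a density, it suffices to prove that $\Phi(Q)$ almost surely has volume zero.

Let $q\subset Q$ be a square of side $r$, and let $o_k(q)$ be the oscillation of $D_k$ on $q$. For $p,p'\in q$,

$$G(p')[\Phi(p)-\Phi(p')]=D(p)-D(p')+[G(p')-G(p)]\Phi(p).$$

The last term is $O(r)$, and so is $o_1(q)$. Hence there is an almost surely finite $\Lambda\geq1$, not depending on $q$, with

$$\operatorname{vol}\Phi(q)\le\Lambda\,r\,(o_2(q)+r)(o_3(q)+r).\tag{13}$$

In case (a), $o_2(q)=O(r)$ and $o_3(q)\to0$ uniformly. Summing (13) over finer and finer partitions of $Q$ gives volume zero.

*Case (b).* Put $X_q=(o_2(q)+o_3(q)+r)/\sqrt r$, so that $\operatorname{vol}\Phi(q)\le\Lambda\,|q|\,X_q^2$, where $|q|=r^2$. Let $p_q$ be the lower left corner of $q$. The Gaussian fields

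$$u\mapsto r^{-1/2}[D(p_q+ru)-D(p_q)],\qquad u\in[0,1]^2,$$

vanish at $0$ and have increment variances at most $C'|u-u'|$. By Kolmogorov's criterion, their laws are tight in the uniform norm, and $\sup_q\mathbb EX_q^4<\infty$.

A single compact set carries probability at least $1/2$ under all these laws. Cover it by finitely many balls of a given radius. Under each law, one of the balls has probability bounded below. The centred ball of the same radius has at least that probability (Anderson, 1955). Thus, for each $\eta>0$, we have $\mathbb P(X_q\le\eta)\ge c(\eta)>0$ for all sufficiently small $q$.

Let $q_n(p)$ be the dyadic subsquare of $Q$ of generation $n$ containing $p$. By Fatou's lemma,

$$\mathbb P\big(\liminf_nX_{q_n(p)}\le\eta\big)\ge c(\eta).$$

Removing a bounded frequency band from $y$ subtracts a smooth process. This changes $X_q$ by $O(\sqrt r)$ and leaves the lower limit unchanged. Disjoint bands are independent, so Kolmogorov's zero–one law shows that the lower limit is almost surely constant. It is therefore zero.

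Call a dyadic square *good* if $X_q\le\eta$. Cover $Q$ by the maximal good squares of generation at most $n$, together with the remaining squares of generation $n$. Let $A_n(p)$ be the event that none of $q_0(p),\dots,q_n(p)$ is good. Then

$$\Lambda^{-1}\operatorname{vol}\Phi(Q)\le\eta^2|Q|+\int_QX_{q_n(p)}^2\,1_{A_n(p)}\,dp.$$

We have shown that $\mathbb P(A_n(p))\to0$. By Cauchy–Schwarz and dominated convergence, the expectation of the integral tends to zero. Letting $\eta\downarrow0$ completes the proof. ∎

**Proof of the existence part of Theorem 5.** For $M\ge3$ we have $v^\top v=v'^\top v'=\mathbf 1^\top v=0$. All matrices in (7) are PSD with unit diagonal. So the kernel (6) is valid, has marginals $f$, and has continuous paths. For $s\ne t$,

$$\operatorname{Cov}(x(t)-x(s))=b_0\operatorname{Re}B_0+b_1\operatorname{Re}B_1,\qquad b_0,b_1>0,\tag{14}$$

because $1-\cos\omega(t-s)>0$ for almost every $\omega$.

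*The case $\zeta<1$.* Let $w_0$ and $w_1$ be the integrals of $\hat f^2$ over the low and high bands. The index is continuous in $\beta$ and vanishes at $\beta=0$. At $\beta=1$ its square is $w_0/(w_0+2w_1)$, which tends to $1$ as $\omega_0$ approaches the top of the spectrum. So suitable $\omega_0$ and $\beta\in(0,1)$ give the index $\zeta$.

The plane $\Pi=\operatorname{span}(\operatorname{Re}v,\operatorname{Im}v)$ is orthogonal to $\mathbf 1$. The projection of $x$ onto $\Pi$ therefore has a Hilbert kernel with base covariance $f_{\rm lo}$ and a non-real matrix. Theorem 2 gives singularity on every window.

This projection is band-limited, hence smooth. Also, (14) is positive definite, since $\operatorname{Re}B_0\succeq(1-\beta)I$. Lemma 6(a), applied to the projection of $x$ onto $\Pi\oplus\mathbb R\mathbf 1$, gives injectivity.

*The case $\zeta=1$.* In both bands, the sum in (9) vanishes, so the index is $1$. Theorem 2 applies with the non-real matrix $B=vv^*/M$.

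The matrix (14) is positive definite on

$$\mathcal U=\operatorname{span}(\operatorname{Re}v,\operatorname{Im}v,\operatorname{Re}v',\operatorname{Im}v').$$

This space is spanned by the restrictions of $\operatorname{Re}v$ and $\operatorname{Im}v$ to the first two coordinates and to the remaining coordinates. Consecutive entries of $v$ are linearly independent over $\mathbb R$, so $\dim\mathcal U=2+\min(2,M-2)$.

Coordinates of $x$ along $\mathcal U\cap\Pi^\perp$ are band-limited, hence smooth. If $M\ge4$ there are two of them, and Lemma 6(a) applies to these and one coordinate in $\Pi$. If $M=3$ there is one, and Lemma 6(b) applies by the assumption on $f$. ∎

## E Sharpness for Matérn marginals

Let $\hat f(\omega)\propto(1+\omega^2)^{-\nu-1/2}$. Then $f(0)-f(\tau)=O(|\tau|)$ if $\nu\ge1/2$. Suppose now that $0<\nu<1/2$. In this case $f$ is smooth away from $0$, and $f(0)-f(\tau)\asymp|\tau|^{2\nu}$ near $0$. Let $x$ have three outputs, all marginals $f$, and $\zeta=1$.

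**Structure of the spectrum.** By (2) and (9), $\operatorname{tr}(W\bar W)=0$ almost everywhere. The ranges of $W$ and $\bar W$ are then orthogonal in $\mathbb C^3$. Hence $W=ww^*$ with $w^\top w=0$ and $|w_k|^2=1/3$.

The numbers $w_k^2$ are the vertices of a centred equilateral triangle, so $W$ takes only finitely many values. Moreover, $\operatorname{Re}W=P/2$, where $P(\omega)$ is the orthogonal projection onto the plane spanned by $\operatorname{Re}w$ and $\operatorname{Im}w$.

If $P$ is constant almost everywhere, then $x$ is planar and Theorem 4 applies. Otherwise, there are bounded sets $E_1,E_2\subset(0,\infty)$ of positive measure on which $W$ is constant, with vectors $w^{(1)},w^{(2)}$ and projections $P_1\ne P_2$. For real $u$,

$$|u^\top w^{(1)}|^2+|u^\top w^{(2)}|^2=\tfrac12u^\top(P_1+P_2)u\gtrsim|u|^2.\tag{15}$$

**A determinant bound.** Let $Q$ be a small closed square around $(0,1)$, and put $D(s,t)=x(t)-x(s)$. Take $p=(s,t)$ and $p'=p+r(k_1,k_2)$ in $Q$, with $r>0$ and $k_1^2+k_2^2=1$. Write $D(p)=\int g_0\,dZ$ and $D(p')-D(p)=\int g\,dZ$. On bounded sets of frequencies,

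$$g_0=e^{j\omega t}-e^{j\omega s},\qquad g/r=j\omega(k_2e^{j\omega t}-k_1e^{j\omega s})+O(r).$$

The entire functions $g_0$, $\omega e^{j\omega t}$ and $\omega e^{j\omega s}$ are linearly independent, and so they remain independent in $L^2(E_1,\mu)$ and $L^2(E_2,\mu)$. For small $Q$, continuity shows that $g/r$ and $g_0$ have a uniformly positive definite Gram matrix in both spaces. With (15), this gives, for real $u,u'$,

$$\mathcal Q(u,u'):=\operatorname{Var}\big(u^\top[D(p')-D(p)]+u'^\top D(p)\big)\gtrsim r^2|u|^2+|u'|^2.$$

Let $\Sigma=\operatorname{Cov}(D(p')-D(p))=\frac12\int|g|^2P\,d\mu$. Since $u^\top\Sigma u\lesssim\mathcal Q(u,u')+|u'|^2$, we obtain

$$\mathcal Q(u,u')\gtrsim u^\top(\Sigma+r^2I)u+|u'|^2.\tag{16}$$

Because $f$ is smooth near $1$,

$$\operatorname{tr}\Sigma=6[f(0)-f(rk_1)]+6[f(0)-f(rk_2)]+O(r^2)\gtrsim r^{2\nu}.$$

Each $P(\omega)$ is a rank-two projection, so no eigenvalue of $\Sigma$ exceeds $\frac12\operatorname{tr}\Sigma$. Two eigenvalues are therefore at least $\frac14\operatorname{tr}\Sigma$. By (16),

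$$\det\operatorname{Cov}(D(p),D(p'))\gtrsim r^{4\nu+2}.$$

**Second moment.** Let $\gamma_\varepsilon$ be the density of $\mathcal N(0,\varepsilon I_3)$, and put $I_\varepsilon=\int_Q\gamma_\varepsilon(D(p))\,dp$. For $0<\varepsilon\le1$, we have $\mathbb EI_\varepsilon\ge c>0$, and

$$\mathbb EI_\varepsilon^2\lesssim\iint_{Q\times Q}|p-p'|^{-1-2\nu}\,dp\,dp'<\infty,$$

since $\nu<1/2$. By the Paley–Zygmund inequality, $\mathbb P(I_\varepsilon\ge c/2)$ is bounded away from zero. On the event that $D$ has no zero in $Q$, however, $I_\varepsilon\to0$. So $x$ intersects itself with positive probability, and by ergodicity it does so almost surely. This completes the proof of Theorem 5. ∎
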